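\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,algorithm,float}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks[4]

\begin{document}

\title{Nearly Optimal Convergence of a Randomized Pairwise Method for Linearly Constrained Optimization on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimizing a separable smooth convex function of $N$ blocks under a sum constraint is the basic model of resource allocation over a network. Fang, Xu and Ying showed that randomized 2-block coordinate descent has expected error $O(N/k)$ after $k$ pairwise exchanges on the complete graph. Its accelerated version has error $O(N^2/k^2)$. We let the active pair follow a random walk and obtain error $O(N\log^2N/k^2)$, under the same assumption and in the same initial distance. Up to logarithms, the same rate holds even on a square grid. For every connected network we determine the optimal number of exchanges among span methods, up to powers of $\log N$, in terms of a covering parameter of the graph. The total number of gradient evaluations stays within a factor $O(\log^2N)$ of that of the accelerated method. The main new tool is a variance reduction scheme that can be nested along a tree without losing a constant factor at each level.
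\end{abstract}

\parindent=0cm
\parskip=4pt

\section{Introduction}

Randomized block-coordinate descent methods update a few randomly chosen blocks of variables at a time. Nesterov \cite{Nesterov12} proved non-asymptotic rates for them on smooth convex problems. These were extended to composite problems in \cite{RT14,LuX15}, and the accelerated rates were sharpened in \cite{AQRY16}.

This paper concerns the linearly coupled problem
\begin{equation}\label{eq:problem}
\min_{x_1,\ldots,x_N\in\R^n}\ f(x):=f_1(x_1)+\cdots+f_N(x_N)\qquad\text{s.t.}\quad x_1+\cdots+x_N=0 .
\end{equation}
Here $f_i$ is the private cost of agent $i$, and the agents communicate in pairs along the edges of a network. Necoara, Nesterov and Glineur \cite{NNG17} proposed a randomized 2-block method in which each iteration is one such exchange. For the complete network, Fang, Xu and Ying \cite{FXY18} proved that $O(NR^2/\epsilon)$ exchanges give accuracy $\epsilon$, where $R$ is the weighted initial distance to the solution set. The accelerated sketch descent method of Necoara and Tak\'a\v{c} \cite{NT21} lowers this to $O(NR/\sqrt\epsilon)$. Greedy choices of the pair are studied in \cite{Ramesh23}.

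The count $O(NR/\sqrt\epsilon)$ can be reached on any connected network by running the accelerated projected gradient method over a spanning tree. Methods that minimize the number of synchronous rounds, such as \cite{Scaman17}, also involve every agent in every round. A second route starts from the dual of \eqref{eq:problem}, which is a finite sum. For finite sums, accelerated variance reduction replaces $N$ by $\sqrt N$ in the leading term \cite{SSZ16,Defazio16}, and this is optimal \cite{WS16}. Such methods need conjugate or proximal oracles for the $f_i$, and they sample the agents independently. Hendrikx \cite{Hendrikx23} studies token methods of this type for consensus problems. On a network of diameter $D$, routing a token between independent samples turns $\sqrt N$ into $D\sqrt N$. On a square grid, therefore, both routes give the factor $N$. This raises the question of how many exchanges a given network really requires.

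We answer this question up to logarithmic factors, using only gradients of the $f_i$. The factor $N$ is replaced by a parameter $\Gamma$ of the network. It is $O(\sqrt N)$ for both the complete graph and the square grid, and it never exceeds $2\sqrt{ND}$. We prove a matching lower bound on every network. We also prove that independently drawn pairs, as used in \cite{NNG17,FXY18,NT21}, cannot give this improvement.

Several ingredients are borrowed. The outer loop is that of Monteiro and Svaiter \cite{MS13}, used in the manner of \cite{LMH15}. The inexact local step follows Solodov and Svaiter \cite{SS99}. Loops of geometric length were used for variance reduction by Lei and Jordan \cite{LJ20}. The lower bound uses Nesterov's chain \cite{Nesterov04}, split between agents as in \cite{AS15,WS16,Scaman17}, and the ball-growing argument of \cite{Awerbuch85,LS93}. To our knowledge, the nested scheme of Lemma \ref{lem:visit} and the characterization by $\Gamma$ are new.

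Section 2 describes the method and states the results. Section 3 contains the technical lemmas and the proofs. Section 4 concludes.

\section{Main results}

We keep the assumption and the basic notation of \cite{FXY18}. Throughout, $N\ge2$, and $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute.

\begin{assumption}\label{assum}
Each $f_i$ is convex, and $\nabla f_i$ is Lipschitz continuous with constant $L_i>0$.
\end{assumption}

Let $S=\{x\in\R^{nN}:\sum_ix_i=0\}$ and $\|x\|_L^2=\sum_iL_i\|x_i\|^2$. Let $X^*\neq\emptyset$ be the solution set, $f^*$ the optimal value, and $\tilde R(x^0)=\min_{x^*\in X^*}\|x^0-x^*\|_L$. Let $\mu_f\in[0,1]$ be the convexity parameter of $f$ in the norm $\|\cdot\|_L$. Put
\[
\Lambda=\sum_i\frac1{L_i},\qquad \pi_i=\frac1{L_i\Lambda},\qquad \pi(U)=\sum_{i\in U}\pi_i,\qquad (\Pi x)_i=x_i-\pi_i\sum_jx_j .
\]
The map $\Pi$ is the orthogonal projection onto $S$ for $\|\cdot\|_L$. In this geometry the gradient of $f|_S$ is $\nabla_Sf(x)=\Pi\big((\nabla f_i(x_i)/L_i)_i\big)$, and it is $1$-Lipschitz.

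The agents are the nodes of a connected graph $G$ of diameter $D$. All distances between agents are taken in $G$. In one \emph{exchange}, the two ends of one edge send each other $O(1)$ vectors of $\R^n$. For an integer $r\ge1$ define
\begin{equation}\label{eq:Gamma}
\gamma(r)=\min_{\mathcal P}\Big\{\sum_{U\in\mathcal P}\sqrt{\pi(U)}-\max_{U\in\mathcal P}\sqrt{\pi(U)}\Big\},\qquad \Gamma=\max_{r\ge1}\,r\gamma(r),
\end{equation}
where $\mathcal P$ ranges over the partitions of the agents into sets of diameter less than $r$. We also write
\[
\bar\Gamma=1+\Gamma,\qquad H=1+\lfloor\log_2D\rfloor,\qquad \Theta=H^2\log(2N).
\]
A partition into $M$ sets shows that $\gamma(r)\le\sqrt M$. Hence $\Gamma\le\sqrt N$ on the complete graph. Squares of side $\lceil r/2\rceil$ give $\Gamma\le4\sqrt N$ on the square grid. Lemma \ref{lem:tree} gives $\Gamma\le2\sqrt{ND}$ in general, so $\bar\Gamma\le3N$.

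The method uses a rooted tree $\mathcal T$, supplied by Lemma \ref{lem:tree}, which depends only on $G$ and the $L_i$. Its leaves, at level $0$, are the agents. Its root $o$ is at level $H$, and its other vertices are called \emph{inner}. Every vertex is stored at some agent, its \emph{host}, and each leaf is its own host. For a vertex $v$, let $\pi_v$ be the sum of $\pi_i$ over the leaves $i$ below $v$.

Fix a parameter $\kappa$ with $1\le\kappa\le\kappa_{\max}:=(3N/\bar\Gamma)^2$. Put $K=8\kappa$ and, for leaves $i$, inner vertices $v$ and $1\le l\le H$,
\begin{gather*}
\tau_i=\frac{K}{2\sqrt{1+K\pi_i}},\qquad \tau_v=\frac{K}{2H\sqrt{1+K\pi_v}},\qquad \tau_o=6K,\\
m_i=L_i,\qquad m_v=\frac1{H\Lambda\pi_v},\qquad B_l=\frac{H+l}{2H}K\Lambda .
\end{gather*}
Note that $1\le\tau_i\le K/2$. At a non-leaf vertex $v$, sums over $w$ run over the children of $v$, and $1/a_v=1/\tau_v+\sum_w1/\tau_w$. A \emph{draw at $v$} yields ``exit'' with probability $a_v/\tau_v$ and the child $w$ with probability $a_v/\tau_w$. All draws are independent.

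Each vertex $v\ne o$ stores a vector $z_v\in\R^n$, which estimates the total demand of the agents below it. A price $\lambda\in\R^n$ travels along the tree.

\begin{algorithm}[H]
\caption{Random-Walk Pairwise Method}\label{alg}
Let $\bar x^0=x^0\in S$, $A_s=\kappa s^2/4$ and $\alpha_s=A_s-A_{s-1}$. Repeat for the stages $s=1,2,\ldots$
\begin{enumerate}
\item Set $y=(A_{s-1}x^{s-1}+\alpha_s\bar x^{s-1})/A_s$ and $g_i(\xi)=\big(\kappa f_i(\xi)+\frac{L_i}2\|\xi-y_i\|^2\big)/(\kappa+1)$.
\item Set $z_i=y_i-\nabla g_i(y_i)/L_i$ for all $i$, and $\lambda=\Lambda^{-1}\sum_iz_i$.
\item Perform $\lceil3\log_2K\rceil$ \emph{epochs}. An epoch first resets each inner $z_v$ to the sum of the $z_i$ below $v$. It then repeats (a) and (b):
\begin{enumerate}
\item $\lambda\leftarrow(B_H\lambda+a_o\sum_wz_w)/(B_H+a_o\Lambda)$.
\item Draw at $o$. On exit, end the epoch. On $w$, set $\lambda\leftarrow\lambda+\textsc{Visit}(w,\lambda)/B_H$.
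\end{enumerate}
\item Set $x^s=\Pi(z_1,\ldots,z_N)$ and $\bar x^s=\bar x^{s-1}-\alpha_s\nabla_Sf(x^s)$.
\end{enumerate}
$\textsc{Visit}(v,\lambda)$ for an inner vertex $v$ at level $l$. Set $Q=0$ and repeat (a) and (b):
\begin{enumerate}
\item[(a)] $Q\leftarrow Q+a_v(\sum_wz_w-z_v)$.
\item[(b)] Draw at $v$. On exit, set $z_v\leftarrow z_v+\tau_vQ/(m_vB_l)$ and return $Q$.\\
On $w$, set $Q\leftarrow Q+\textsc{Visit}(w,\lambda+Q/B_l)$.
\end{enumerate}
$\textsc{Visit}(i,\lambda)$ for a leaf $i$, with $t=\tau_i$:
\begin{enumerate}
\item[(a)] Starting from $z_i-\lambda/L_i$, compute $\xi$ by $\lceil\sqrt t\log(18t^3)\rceil$ steps of Nesterov's method for the $1$-strongly convex, $t$-smooth function
$\varphi(\xi)=\frac{t-1}{L_i}g_i(\xi)+\frac12\|\xi-z_i+t\lambda/L_i\|^2$.
\item[(b)] Set $Q=t(\xi-\nabla g_i(\xi)/L_i-z_i)$, then $z_i\leftarrow z_i-t(\nabla g_i(\xi)+\lambda)/L_i$, and return $Q$.
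\end{enumerate}
\end{algorithm}

Calls and returns travel along shortest paths between hosts, and \emph{every} edge traversed is counted as an exchange. The sums in steps 2 and 4 take $O(N)$ exchanges along a spanning tree of $G$. On the complete graph $H=1$ and $\mathcal T$ is a star.

\begin{theorem}\label{thm:rate}
Let Assumption \ref{assum} hold and let $G$ be connected. For every $k\ge CN\Theta$, Algorithm \ref{alg} can be run, without knowledge of $\tilde R(x^0)$, so that it makes at most $k$ exchanges and returns $x\in S$ with
\begin{equation}\label{eq:sublinear}
\E[f(x)]-f^*\le C\,\frac{\Theta^2\bar\Gamma^2}{k^2}\,\tilde R^2(x^0).
\end{equation}
If in addition $\mu_f>0$ is known, then for every $k\ge0$ a restarted version makes at most $k$ exchanges and returns $x\in S$ with
\begin{equation}\label{eq:linear}
\E[f(x)]-f^*\le\exp\Big(-\frac{k}{C\Theta\,(N+\bar\Gamma/\sqrt{\mu_f})}\Big)\tilde R^2(x^0).
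\end{equation}
\end{theorem}

The next theorem gives complexities in probability and also counts the local work.

\begin{theorem}\label{thm:prob}
Let $R\ge\tilde R(x^0)$, $\epsilon\in(0,R^2]$ and $\rho\in(0,1/2]$ be given. A point $x\in S$ with $\mathbf{Prob}[f(x)-f^*\le\epsilon]\ge1-\rho$ can be found with
\[
O\Big(\Theta\Big(N+\frac{\bar\Gamma R}{\sqrt\epsilon}\Big)\log\frac1\rho\Big)\text{ exchanges}\quad\text{and}\quad
O\Big(\log^2(2N)\frac{NR}{\sqrt\epsilon}\log\frac1\rho\Big)\text{ evaluations}
\]
of a single $\nabla f_i$ or $f_i$. If $\mu_f>0$ is known, the same holds with $R/\sqrt\epsilon$ replaced by $1/\sqrt{\mu_f}$ and $\log(1/\rho)$ replaced by $\log(R^2/(\rho\epsilon))$.
\end{theorem}

For the lower bound we use a span model like those of \cite{AS15,Scaman17}, with $x^0=0$. Agent $i$ holds a subspace $M_i\subseteq\R^n$, initially $\{0\}$. At no cost, it may enlarge $M_i$ by $\nabla f_i(\xi)$ or $\operatorname{prox}_{tf_i}(\xi)$ for any $\xi\in M_i$ and $t>0$. An exchange between $i$ and $j$ replaces both $M_i$ and $M_j$ by $M_i+M_j$. The output is any $x\in S$ with all blocks in $\sum_jM_j$. A \emph{span method} is any such procedure, possibly adaptive and randomized. Algorithm \ref{alg} and the pairwise methods of \cite{NNG17,FXY18,NT21} are span methods.

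\begin{theorem}\label{thm:lower}
In each of the following cases there are a dimension $n$ and quadratics $f_i$ satisfying Assumption \ref{assum}, with $\tilde R(0)\le1$, for which the stated bound holds.
\begin{enumerate}
\item[(i)] Let the connected graph $G$ and the $L_i$ be arbitrary, and let $k\ge2N$. Every run of a span method with at most $k$ exchanges has
$f(x)-f^*\ge c\,\Gamma^2/(k^2\log^4(2N))$.
\item[(ii)] Let $G$ be complete, the $L_i$ equal, and $k\ge N\log N$. Every span method whose $k$ pairs are independent and uniform has $\E[f(x)]-f^*\ge cN^2/k^2$.
\end{enumerate}
\end{theorem}

We now compare these results with the earlier ones. On the complete graph, \cite[Theorem 1]{FXY18} bounds the expected error after $k$ exchanges by
\[
\frac{N-1}{N+k-1}\tilde R^2(x^0)\qquad\text{and}\qquad\Big(1-\frac{2\mu_f}{(N-1)(1+\mu_f)}\Big)^k\tilde R^2(x^0).
\]
In that setting the orders are as follows.
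\begin{center}
\begin{tabular}{lcc}
\hline
 & convex: error$/\tilde R^2(x^0)$ & strongly convex: exchanges per halving\\
\hline
Fang, Xu and Ying \cite{FXY18} & $N/k$ & $N/\mu_f$\\
Necoara and Tak\'a\v{c} \cite{NT21} & $N^2/k^2$ & $N/\sqrt{\mu_f}$\\
Theorem \ref{thm:rate} & $N\log^2N/k^2$ & $(N+\sqrt{N/\mu_f})\log N$\\
\hline
\end{tabular}
\end{center}
For $k\ge CN\log N$, the bound \eqref{eq:sublinear} improves the accelerated rate by a factor of order $N/\log^2N$. The bound \eqref{eq:linear} improves it once $1/\mu_f$ is large compared with $\log^2N$.

For equal $L_i$ the pairs in \cite{FXY18} are independent and uniform. By Theorem \ref{thm:lower}(ii), no choice of stepsizes, momentum or local work gives our rate with that sampling. By Theorem \ref{thm:lower}(i), the bound \eqref{eq:sublinear} is optimal up to powers of $\log N$ whenever $\Gamma\ge1/2$. This covers every connected graph with equal $L_i$, since then $\gamma(1)=(N-1)/\sqrt N$.

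The gain over \cite{NT21} is in exchanges only. A visited agent evaluates several gradients, and the total in Theorem \ref{thm:prob} is that of \cite{NT21} up to a factor $\log^2(2N)$. For small $\epsilon$ this total is still far below the $O(NR^2/\epsilon)$ evaluations of \cite{FXY18}.

\section{Proofs of main results}

We first prove two lemmas on graphs, two on the algorithm and one on hard instances.

\subsection{Preliminary results}

We use the following packing bound:
\begin{equation}\label{eq:pack}
\text{if $M\ge2$ nonempty sets of agents are at mutual distance $\ge d>0$, then }M\le2N/d .
\end{equation}
Indeed, the open $d/2$-neighborhoods of the sets are disjoint, and by connectivity each contains at least $d/2$ agents.

\begin{lemma}\label{lem:tree}
We have $\Gamma\le2\sqrt{ND}$. Moreover, the tree $\mathcal T$ can be chosen so that the distances $d_v$ between the hosts of $v$ and of its parent satisfy
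\[
\sum_{v\ne o}d_v\le12NH,\qquad\sum_{v\ne o}d_v\sqrt{\pi_v}\le12\Gamma H .
\]
\end{lemma}

\begin{proof}
For $r>D$ we have $\gamma(r)=0$. For $r\le D$, take a maximal set of agents at mutual distance at least $r/2$, and assign each agent to a nearest one. The cells have diameter less than $r$, and there are at most $4N/r$ of them by \eqref{eq:pack}. Thus $r\gamma(r)\le2\sqrt{Nr}$.

For $0\le l\le H$, let $\mathcal P_l$ attain $\gamma(2^l)$. Since $2^H>D$, the partition $\mathcal P_H$ is trivial. Call a set $U$ \emph{heavy} if $\pi(U)>1/2$, and \emph{light} otherwise. If $\mathcal P_l$ has no heavy set, then $\gamma(2^l)\ge\sqrt{1/2}\ge\max_U\sqrt{\pi(U)}$. So in all cases the sum of $\sqrt{\pi(U)}$ over the light sets of $\mathcal P_l$ is at most $2\gamma(2^l)$.

Choose $i_0$ in the heavy set of the lowest level that has one. Any two heavy sets meet, so all members of a heavy set of $\mathcal P_l$ are at distance less than $2^{l+1}$ from $i_0$. Let $Z_l\ni i_0$ be a maximal set of agents at mutual distance at least $2^l$. Define a map $\phi_l$ from the agents to $Z_l$, constant on each set of $\mathcal P_l$, as follows. A heavy set goes to $i_0$. A light set goes to a point of $Z_l$ at distance less than $2^l$ from it. Then $\phi_0$ is the identity, $\phi_H\equiv i_0$, and $\operatorname{dist}(i,\phi_l(i))<2^{l+1}$. With $\omega_l(j)=\pi(\phi_l^{-1}(j))$, we have
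\[
\sum_{j\ne i_0}\sqrt{\omega_l(j)}\le2\gamma(2^l).
\]

The vertices at level $l$ are the pairs $(l,j)$ with $\omega_l(j)>0$ or $j=i_0$, and $(l,j)$ is hosted at $j$. For $l<H$, the parent of $(l,i_0)$ is $(l+1,i_0)$. Every other $(l,j)$ independently picks $i\in\phi_l^{-1}(j)$ with probability $\pi_i/\omega_l(j)$ and takes the parent $(l+1,\phi_{l+1}(i))$.

Induction on $l$ gives $\E[\pi_{(l,j)}]\le\omega_l(j)$ for $j\ne i_0$. Also $d_{(l,j)}\le6\cdot2^l$ and $d_{(l,i_0)}=0$. By \eqref{eq:pack}, each level contributes at most $12N$ to the first sum. By Jensen's inequality, each level contributes at most $12\cdot2^l\gamma(2^l)\le12\Gamma$ to the second sum in expectation. Fix an outcome satisfying the second bound, and delete the vertices with no agent below them.
\end{proof}

The \emph{excess} of a family of disjoint sets is $\sum_U\sqrt{\pi(U)}-\max_U\sqrt{\pi(U)}$.

\begin{lemma}\label{lem:sep}
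There are an integer $d\ge1$ and a family of nonempty sets of agents, at mutual distance at least $d$, whose excess is at least $c\,\Gamma/(d\log^2(2N))$.
\end{lemma}

\begin{proof}
Let $r\gamma(r)=\Gamma$ and $b=\log(2N)/\log(9/8)$. If $r\le8b$, take $d=1$ and all singletons. Their excess is $\gamma(1)\ge\gamma(r)$.

Otherwise let $d=\lfloor r/(8b)\rfloor\ge r/(16b)$ and $\nu(U)=\pi(U)+|U|/N$. Given a set $X$ of agents, pick $i\in X$, and let $X_j$ consist of the members of $X$ within distance $jd$ of $i$. Take the least $j\ge0$ with $\nu(X_{j+1})\le\frac98\nu(X_j)$. Since $1/N\le\nu(X_j)\le2$, we have $j\le b$. Declare $X_j$ a cluster, remove $X_{j+1}$ from $X$, and continue until $X$ is empty. The resulting family has diameters at most $r/4$ and mutual distances at least $d$. It covers all but a fraction $1/8$ of the original $\nu(X)$.

Apply this to all agents, then to those left uncovered, and so on. We obtain at most $1+\log_8(2N)\le b$ families whose clusters partition the agents. The first family covers $\pi$-mass at least $3/4$.

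Suppose that no cluster has $\pi$-mass above $1/2$. Then the first family has excess at least $\sqrt{3/4-1/2}=1/2$. If $\sigma$ is the largest excess of a family, then $\gamma(r)\le b(\sigma+1)\le3b\sigma$.

Suppose instead that a cluster $U$ has $\pi(U)>1/2$. Merging $U$ with all clusters at distance less than $d$ from it gives a set of diameter at most $3r/4+2d<r$. Hence $\gamma(r)$ is at most the sum of $\sqrt{\pi(\cdot)}$ over the unmerged clusters. The unmerged clusters of some family, together with $U$, therefore have excess at least $\gamma(r)/b$. They are at mutual distance at least $d$.

In both cases $d$ times the excess is at least $\Gamma/(48b^2)$.
\end{proof}

We turn to the algorithm and fix one stage. Each $g_i$ is $L_i$-smooth and $(L_i/K)$-strongly convex. Let $p$ minimize $\sum_ig_i(x_i)$ over $S$. Then $\nabla g_i(p_i)=-\lambda^*$ for a common vector $\lambda^*$. Put $u_i=p_i+\lambda^*/L_i$, so that
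\[
\sum_iu_i=\Lambda\lambda^*,\qquad\Pi u=p .
\]
For $\xi\in\R^n$, let $\zeta=\xi-\nabla g_i(\xi)/L_i$ and $h=\nabla g_i(\xi)+\lambda^*$, so that $\xi-p_i=\zeta-u_i+h/L_i$. The standard inequality $\ip{h-\frac{L_i}K(\xi-p_i)}{L_i(\xi-p_i)-h}\ge0$ \cite[Theorem 2.1.12]{Nesterov04} becomes $(1-\frac1K)\ip h{\zeta-u_i}\ge\frac{L_i}K\|\zeta-u_i\|^2$. Consequently,
\begin{equation}\label{eq:mono}
\ip{\nabla g_i(\xi)+\lambda^*}{\zeta-u_i}\ge\frac{L_i}K\|\zeta-u_i\|^2 .
\end{equation}
We also use that the gradient step $\xi\mapsto\zeta$ is nonexpansive.

Let $u_v$ be the sum of the $u_i$ below $v$, and let $e_v=z_v-u_v$. Define
\[
\Phi_v=\frac1{2K}\sum_{i\text{ below }v}L_i\|e_i\|^2,\qquad
\Psi_v=\frac{m_v}2\|e_v\|^2+\sum_w(\Psi_w+\tau_w\Phi_w)\quad(v\ne o).
\]
A leaf counts as being below itself. The key lemma shows that a whole subtree satisfies the same inequality as a single agent.

\begin{lemma}\label{lem:visit}
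Let $v$ be at level $l<H$, and let $\delta=\lambda-\lambda^*$. From any state, the call $Q=\textsc{Visit}(v,\lambda)$ ends almost surely and satisfies
\begin{equation}\label{eq:visit}
\E\Big[\Psi_v^++\tau_v\Phi_v^++\ip\delta Q+\frac{\|Q\|^2}{2B_{l+1}}\Big]\le\Psi_v-\tau_v\ip\delta{e_v},
\end{equation}
where $+$ marks values after the call.
\end{lemma}

\begin{proof}
We use induction on $l$.

\emph{Leaves.} Let $v=i$, and drop the index $i$. Let $\hat\xi$ minimize $\varphi$, and let $\zeta$, $\hat\zeta$ be the gradient steps from $\xi$, $\hat\xi$. Direct computation gives
\[
\nabla\varphi(\xi)=\zeta-z+t(\nabla g(\xi)+\lambda)/L=\zeta-z^+ .
\]
Since $\nabla\varphi(\hat\xi)=0$, the starting point $\xi_0=z-\lambda/L$ satisfies $\hat\xi-\xi_0=(1-1/t)(\hat\zeta-z)$. After $j$ steps, Nesterov's method has $\|\xi-\hat\xi\|^2\le(1+t)e^{-j/\sqrt t}\|\xi_0-\hat\xi\|^2$ \cite[Section 2.2]{Nesterov04}. Our choice of $j$ thus gives $\|\xi-\hat\xi\|\le\|\hat\zeta-z\|/(3t)$. It follows that $\|\nabla\varphi(\xi)\|\le\frac13\|\hat\zeta-z\|$ and $\|\zeta-z\|\ge\frac23\|\hat\zeta-z\|$. Hence
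\begin{equation}\label{eq:rel}
\|\zeta-z^+\|\le\tfrac12\|\zeta-z\| .
\end{equation}
By \eqref{eq:mono}, the update of $z$ and \eqref{eq:rel},
\begin{align*}
t\ip\delta{\zeta-u}+\frac{tL}K\|\zeta-u\|^2&\le L\ip{z-z^+}{\zeta-u}\\
&=\Psi-\Psi^++\frac L2\big(\|\zeta-z^+\|^2-\|\zeta-z\|^2\big)\le\Psi-\Psi^+-\frac{3L}8\|\zeta-z\|^2 .
\end{align*}
Now $Q=t(\zeta-z)$, so $t\ip\delta{\zeta-u}=t\ip\delta e+\ip\delta Q$. From \eqref{eq:rel} and the bounds $t\le K/2$, $t^2\le KL\Lambda/4$ and $B_1\ge K\Lambda/2$, we get
\[
t\Phi^+\le\frac{tL}K\|\zeta-u\|^2+\frac L8\|\zeta-z\|^2,\qquad\frac{\|Q\|^2}{2B_1}\le\frac L4\|\zeta-z\|^2 .
\]
Adding these inequalities proves \eqref{eq:visit}.

\emph{Inner vertices.} The loop has geometric length, so the call ends almost surely. The vectors $\delta$ and $e_v$ do not change before the exit, and below $e_v$ always denotes the entry value. In terms of the current state, put
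\[
W=\Psi_v+\ip\delta Q+\frac{\|Q\|^2}{2B_l}.
\]
Consider one pass through the loop. Let $\delta'=\delta+Q/B_l$, evaluated after step (a). Since $\sum_wz_w-z_v=\sum_we_w-e_v$ and $W$ is convex in $Q$, step (a) changes $W$ by at most
\begin{equation}\label{eq:c1}
a_v\Big\langle\delta',\sum_we_w-e_v\Big\rangle .
\end{equation}
If the child $w$ is drawn and returns $Q_w$, then $W$ changes by
\[
\Psi_w^+-\Psi_w+\tau_w(\Phi_w^+-\Phi_w)+\ip{\delta'}{Q_w}+\frac{\|Q_w\|^2}{2B_l}.
\]
By induction, its expectation is at most $-\tau_w(\Phi_w+\ip{\delta'}{e_w})$. Weighted by their probabilities, the children therefore contribute at most
\begin{equation}\label{eq:c2}
-a_v\Big(\Phi_v+\Big\langle\delta',\sum_we_w\Big\rangle\Big).
\end{equation}
On exit, replace $W$ by the terminal value
\[
W_{\rm end}=\Psi_v^++\tau_v\Phi_v^++\ip\delta Q+\frac{\|Q\|^2}{2B_{l+1}}+\tau_v\ip\delta{e_v}.
\]
The update of $z_v$ changes $\Psi_v$ by $\tau_v\ip{Q/B_l}{e_v}+\tau_v^2\|Q\|^2/(2m_vB_l^2)$. Since $\tau_v^2\le K/(4H^2\pi_v)$ and $B_{l+1}\le2B_l$,
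\[
\frac{\tau_v^2}{m_vB_l^2}\le\frac{K\Lambda}{4HB_l^2}\le\frac{K\Lambda}{2HB_lB_{l+1}}=\frac1{B_l}-\frac1{B_{l+1}} .
\]
Hence $W_{\rm end}-W\le\tau_v(\Phi_v+\ip{\delta'}{e_v})$. The exit thus contributes at most
\begin{equation}\label{eq:c3}
a_v\big(\Phi_v+\ip{\delta'}{e_v}\big).
\end{equation}
The quantities \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3} sum to zero. So $W$, frozen at $W_{\rm end}$ after the exit, is a supermartingale. It starts at the entry value of $\Psi_v$ and is bounded below by $-B_{l+1}\|\delta\|^2/2-\tau_v|\ip\delta{e_v}|$. Fatou's lemma gives \eqref{eq:visit}.
\end{proof}

\begin{lemma}\label{lem:stage}
Conditionally on the past, stage $s$ satisfies
\begin{equation}\label{eq:stage}
\E\|x^s-p\|_L^2\le\frac{\|y-p\|_L^2}{10\kappa^2}.
\end{equation}
In expectation it uses $O(N\Theta)$ exchanges and $O(N\sqrt\kappa\log^2(2N))$ gradient evaluations.
\end{lemma}

\begin{proof}
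Let $\delta=\lambda-\lambda^*$ be the price error at the root, and let $\mathcal E=\Phi_o+\Lambda\|\delta\|^2$. During an epoch put
\[
W=\frac{B_H}2\|\delta\|^2+\sum_w(\Psi_w+\tau_w\Phi_w).
\]
Step 3(a) reads $B_H(\delta^+-\delta)=a_o(\sum_we_w-\Lambda\delta^+)$. It changes $W$ by at most $a_o\ip{\delta^+}{\sum_we_w}-a_o\Lambda\|\delta^+\|^2$. As in \eqref{eq:c2}, the children contribute at most $-a_o(\Phi_o+\ip{\delta^+}{\sum_we_w})$. On exit, replace $W$ by $\tau_o\mathcal E$. Since $W\ge0$, this contributes at most $a_o(\Phi_o+\Lambda\|\delta^+\|^2)$. We obtain a nonnegative supermartingale, so $\tau_o\E[\mathcal E_{\rm end}]\le W_{\rm start}$.

After the reset, the Cauchy--Schwarz inequality gives $\frac{m_v}2\|e_v\|^2\le K\Phi_v/H$ for inner $v$. The sum of $\tau_v$ over a leaf and its inner ancestors is at most $K$. Therefore
\[
W_{\rm start}=\frac{K\Lambda}2\|\delta\|^2+\sum_{v\ne o}\Big(\frac{m_v}2\|e_v\|^2+\tau_v\Phi_v\Big)\le\frac{K\Lambda}2\|\delta\|^2+3K\Phi_o\le3K\mathcal E_{\rm start}.
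\]
As $\tau_o=6K$, each epoch at least halves $\E[\mathcal E]$.

After step 2, nonexpansiveness gives $\Lambda\|\delta\|^2=\Lambda^{-1}\|\sum_ie_i\|^2\le\sum_iL_i\|e_i\|^2\le\|y-p\|_L^2$. So initially $\mathcal E\le2\|y-p\|_L^2$. At the end, $\Pi u=p$ gives $\|x^s-p\|_L^2\le2K\mathcal E$. Hence $\E\|x^s-p\|_L^2\le4K^{-2}\|y-p\|_L^2$, which implies \eqref{eq:stage}.

A loop at $v$ calls the child $w$ on average $\tau_v/\tau_w$ times. An epoch therefore calls $v$ on average $\tau_o/\tau_v\le12H(1+\sqrt{K\pi_v})$ times, at a cost of $2d_v$ exchanges each. The reset costs $2\sum_vd_v$ exchanges. By Lemma \ref{lem:tree} and $\sqrt K\,\bar\Gamma=O(N)$, the expected number of exchanges in an epoch is
\[
O\big(H^2(N+\sqrt K\,\Gamma)\big)=O(H^2N).
\]
Its expected number of gradient evaluations is
\[
\sum_i\frac{\tau_o}{\tau_i}\,O(\sqrt{\tau_i}\log K)=O(\sqrt K\log K)\sum_i(1+K\pi_i)^{1/4}=O(N\sqrt K\log K).
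\]
Here we used $(1+K\pi_i)^{1/4}\le1+\sqrt{K\pi_i}$ and $\sum_i\sqrt{\pi_i}\le1+\gamma(1)\le\bar\Gamma$. Finally, a stage has $O(\log K)$ epochs, and $K\le72N^2$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $U,U'$ be disjoint sets of agents with $\pi(U),\pi(U')\ge q>0$. Let $m\ge2$ be even and $R>0$. There are quadratics $f_i\ge0$ on $\R^m$ satisfying Assumption \ref{assum}, with $f^*=0$ and $\tilde R(0)\le R$, such that the following holds. Every run of a span method has
\[
f(x)\ge\frac{qR^2}{12m^2},
\]
unless some of its exchanges, in time order, form a walk with $m-2$ passages between $U$ and $U'$.
\end{lemma}

\begin{proof}
Let $\mathbf e_1,\ldots,\mathbf e_m$ be the standard basis, and let $b_l=\mathbf e_l-\mathbf e_{l+1}$, where $\mathbf e_{m+1}=0$. Let $V_i$ be the span of the odd-indexed $b_l$ for $i\in U$, the span of the even-indexed $b_l$ for $i\in U'$, and $\{0\}$ otherwise. Put
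\[
f_i(\xi)=\frac{L_i}2\operatorname{dist}^2(\xi-\pi_i\beta\mathbf e_1,V_i),\qquad\beta^2=\frac{\Lambda qR^2}{6m}.
\]
Since $\sum_lb_l=\mathbf e_1$, the point
\[
x_i^*=\pi_i\beta\Big(\mathbf e_1-\frac{\mathbf 1_{i\in U}}{\pi(U)}\sum_{l\text{ odd}}b_l-\frac{\mathbf 1_{i\in U'}}{\pi(U')}\sum_{l\text{ even}}b_l\Big)
\]
is feasible and has $f(x^*)=0$. Moreover $\|x^*\|_L^2\le2\beta^2(1+2m/q)/\Lambda\le R^2$.

Define the index of agent $i$ as the least $l\ge1$ with $M_i\subseteq\operatorname{span}(\mathbf e_1,\ldots,\mathbf e_l)$. The function $f_i$ couples only the coordinates $(1,2),(3,4),\ldots$ if $i\in U$, only $(2,3),(4,5),\ldots$ if $i\in U'$, and none otherwise. A local operation can thus raise an index only by one, and only from an odd value in $U$ or from an even value in $U'$. An exchange gives both agents the larger of their indices. By induction, reaching index $m$ requires a walk as in the statement.

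Without such a walk, every output block has last coordinate zero. Let $\eta_i$ be the component of $x_i-\pi_i\beta\mathbf e_1$ orthogonal to $V_i$. The component in $V_i$ involves only $b_1,\ldots,b_{m-1}$, each of which has coordinate sum zero. Since $x\in S$, the coordinates of $\sum_i\eta_i$ sum to $-\beta$. Therefore
\[
f(x)=\sum_i\frac{L_i}2\|\eta_i\|^2\ge\frac{\|\sum_i\eta_i\|^2}{2\Lambda}\ge\frac{\beta^2}{2\Lambda m}=\frac{qR^2}{12m^2}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:rate}, \ref{thm:prob} and \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $x^*\in X^*$ be closest to $x^0$. Put $P_s=A_s(f(x^s)-f^*)+\frac12\|\bar x^s-x^*\|_L^2$ and $h=\nabla_Sf(x^s)$. Convexity and the definition of $y$ give
\[
A_{s-1}\big(f(x^s)-f(x^{s-1})\big)+\alpha_s\big(f(x^s)-f^*\big)\le A_s\ip h{x^s-y}_L+\alpha_s\ip h{\bar x^{s-1}-x^*}_L .
\]
Since $\alpha_s^2\le\kappa A_s$, it follows that
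\[
P_s-P_{s-1}\le A_s\ip h{x^s-y}_L+\frac{\alpha_s^2}2\|h\|_L^2\le\frac{A_s}{2\kappa}\big(\|\kappa h+x^s-y\|_L^2-\|x^s-y\|_L^2\big).
\]
The point $p$ satisfies $\kappa\nabla_Sf(p)+p-y=0$, so $\|\kappa h+x^s-y\|_L\le2\kappa\|x^s-p\|_L$. Also $\|x^s-y\|_L^2\ge\frac12\|y-p\|_L^2-\|x^s-p\|_L^2$. The last bracket is thus at most $5\kappa^2\|x^s-p\|_L^2-\frac12\|y-p\|_L^2$. By \eqref{eq:stage}, its conditional expectation is nonpositive. Hence
\[
\E[f(x^s)]-f^*\le\frac{2\tilde R^2(x^0)}{\kappa s^2}.
\]

The numbers of exchanges and of gradient evaluations depend only on the draws, and the draws do not depend on the $f_i$. We may therefore generate the draws for $s$ stages in advance, and resample until both numbers are at most four times their means. By Markov's inequality, this conditions on an event of probability at least $1/2$. By Lemma \ref{lem:stage}, the resulting \emph{run} satisfies
\begin{equation}\label{eq:run}
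\E[f(x^s)]-f^*\le\frac{4\tilde R^2(x^0)}{\kappa s^2},
\end{equation}
and it always uses $O(sN\Theta)$ exchanges and $O(sN\sqrt\kappa\log^2(2N))$ gradient evaluations. Taking $\kappa=\kappa_{\max}$ and $s=\lfloor k/(CN\Theta)\rfloor$ proves \eqref{eq:sublinear}.

Next, given $T\ge1$, take $\kappa=\min\{\kappa_{\max},4T\}$ and $s=\lceil2\sqrt{T/\kappa}\rceil\le4\sqrt{T/\kappa}$. By \eqref{eq:run}, the run has expected error at most $\tilde R^2(x^0)/T$. It uses
\begin{equation}\label{eq:cost}
O\big(\Theta(N+\bar\Gamma\sqrt T)\big)\text{ exchanges}\quad\text{and}\quad O\big(N\sqrt T\log^2(2N)\big)\text{ gradient evaluations}.
\end{equation}
Since $\nabla_Sf(x^*)=0$, every $x\in S$ satisfies $\frac{\mu_f}2\tilde R^2(x)\le f(x)-f^*\le\frac12\tilde R^2(x)$. A run with $T=4/\mu_f$ therefore at least halves the expected error. After $j$ such runs, each started from the previous output, the expected error is at most $2^{-j-1}\tilde R^2(x^0)$. Taking the largest $j$ that the budget $k$ allows proves \eqref{eq:linear}.
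\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
By Markov's inequality, a run with $T=2R^2/\epsilon$ has error at most $\epsilon$ with probability at least $1/2$. Make $\lceil\log_2(1/\rho)\rceil$ independent runs from $x^0$ and keep the best output. Evaluating $f$ at an output takes $N$ function values and $O(N)$ exchanges. The first claim now follows from \eqref{eq:cost}.

If $\mu_f>0$, make $\lceil\log_2(R^2/(\rho\epsilon))\rceil$ successive runs with $T=4/\mu_f$. The expected error is then at most $\rho\epsilon$. Markov's inequality and \eqref{eq:cost} give the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Take $d$ and the sets $U_1,U_2,\ldots$ from Lemma \ref{lem:sep}, ordered by decreasing $\pi$-mass. Pair $U_{2j-1}$ with $U_{2j}$, and put $q_j=\pi(U_{2j})$ and $\sigma=\sum_j\sqrt{q_j}$. Then $\sigma$ is at least half the excess, so
\begin{equation}\label{eq:dsigma}
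d\sigma\ge c\,\Gamma/\log^2(2N).
\end{equation}
Let $R_j^2=\sqrt{q_j}/\sigma$, so that $\sum_jR_j^2=1$, and let $\theta_j=kR_j^2/d$. Discard the pairs with $\theta_j<1$. There are at most $N/d$ pairs by \eqref{eq:pack}, so the discarded ones have $\sum R_j^2\le N/k\le1/2$.

For each remaining pair, let $m_j$ be the least even integer with $m_j\ge2+16\theta_j$. Then $m_j\le20\theta_j$. Apply Lemma \ref{lem:chain} to this pair with $q_j$, $m_j$ and $R_j$. Add the resulting instances, placing them on disjoint groups of coordinates. The sum satisfies Assumption \ref{assum} and $\tilde R(0)\le1$. Gradients and proximal maps act on each group separately, so the lemma applies to each group.

Charge an exchange to pair $j$ if one of its two agents is at distance less than $d/2$ from $U_{2j}$. Each exchange is charged at most twice. A passage between $U_{2j-1}$ and $U_{2j}$ contains at least $d/2$ exchanges charged to $j$. So a pair with $m_j-2$ passages is charged at least $8\theta_jd=8kR_j^2$ times. Such pairs therefore have $\sum R_j^2\le1/4$.

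The other retained pairs have $\sum R_j^2\ge1/4$. Summing over them,
\[
f(x)-f^*\ge\sum_j\frac{q_jR_j^2}{12(20\theta_j)^2}=\frac{(d\sigma)^2}{4800k^2}\sum_jR_j^2\ge\frac{(d\sigma)^2}{19200k^2}.
\]
Together with \eqref{eq:dsigma}, this proves (i).

(ii) Split the agents into two sets of mass at least $1/3$ each. Apply Lemma \ref{lem:chain} with $R=1$ and $m=l+2$, where $l$ is the least even integer with $l\ge8ek/N$. Since $k\ge N\log N$, we have $l\ge\log_2N$ and $m=O(k/N)$.

The walk in the lemma contains $l$ exchanges in time order, each sharing an agent with the preceding one. A uniform pair meets a given pair with probability at most $4/N$. Hence such a walk exists with probability at most
\[
\binom kl\Big(\frac4N\Big)^{l-1}\le\frac N4\Big(\frac{4ek}{lN}\Big)^l\le\frac N4\,2^{-l}\le\frac14 .
\]
Thus $\E[f(x)]-f^*\ge\frac34\cdot\frac1{36m^2}\ge cN^2/k^2$.
\end{proof}

\section{Conclusions}

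We improved the $O(N/k)$ rate of \cite{FXY18}, and the accelerated $O(N^2/k^2)$ rate of \cite{NT21}, to $O(N\log^2N/k^2)$ after $k$ pairwise exchanges. We also removed the requirement that the network be complete. On every connected network with $\Gamma\ge1/2$, the best dimension-free rate of a span method is $\Gamma^2/k^2$ up to powers of $\log N$. Reaching it increases the gradient count of the accelerated method only by logarithmic factors.

Several questions remain open. The logarithmic factors in the upper and lower bounds do not match. Algorithm \ref{alg} needs a tree computed in advance from $G$ and the $L_i$, and unlike the method of \cite{NNG17} it need not decrease $f$ at every exchange. It would also be interesting to find the analogue of $\Gamma$ for composite objectives.

\end{document}
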